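\documentclass[11pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
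\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Vmin}{\mathfrak{V}}
\newcommand{\Dup}{\overline{\Delta}}
\newcommand{\Dlo}{\underline{\Delta}}
\newcommand{\Fup}{\overline{F}}
\newcommand{\Flo}{\underline{F}}

\title{Minimax risk and consistency thresholds of A/B testing under known network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units interfere, the Horvitz--Thompson estimator can fail in an A/B test of any size. This paper asks when the fault lies with the estimator and when it lies with the experiment. We assume bounded outcomes, a known exposure mapping, and independent assignment with a fixed treatment probability. The answer is given by a \emph{deficiency}: the largest amount by which the population share of a set of units exceeds the probability that some member of the set receives the target exposure. For every average contrast between two exposures, we bound the minimax error from above and below by slightly perturbed versions of the deficiency. The remainder vanishes as soon as no single unit affects a fixed share of the population, with no other condition on degrees or overlaps. For the total effect under unrestricted local interference on such networks, the bounds meet. Along any sequence on which the deficiency converges, they give the exact limiting minimax risk for all but countably many treatment probabilities. They also give a sharp threshold for the existence of a consistent estimator. A second threshold separates vanishing from unbounded variance for the best unbiased estimator. For a balanced test on an Erd\H{o}s--R\'enyi graph, the two transitions occur at mean degrees $\log_2 N$ and $\log N$. The main tool is a coupling theorem: by choosing the values of a small random fraction of the coordinates of an assignment, one can make it nearly independent of any low-influence function of the other coordinates, without changing its law.
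\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An A/B test is usually run to learn what would happen if everyone received $A$ rather than $B$. If the response of a unit depends on the treatments of its neighbors, the test reveals this only for units whose whole neighborhood happens to fall in one arm. Such units can be rare, and they tend to appear together. Designs adapted to the network help \citep{ugander2013,kandiros2024}, but many experiments are randomized with no regard to it. Their analyst is left with an estimator of very large variance and no way to tell whether a better one exists. Our aim is to decide this from the network alone.

\subsection{Background and set-up}

We work in the design-based framework, in which potential outcomes are fixed and only the assignment is random. Interference is described by reference groups and effective treatments \citep{manski2013}, or equivalently by an exposure mapping \citep{aronow2017}.

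Our starting point is \citet{basse2018}. They showed that consistent estimation is impossible under arbitrary interference, and that local interference does not always repair the Horvitz--Thompson estimator. On an Erd\H{o}s--R\'enyi graph with edge probability $p$, its expected variance under the Bernoulli design vanishes if $p<1/N$ and diverges if $p\ge 1/\sqrt N$. They related this to the fraction of assignments that are informative about a unit, and noted that the relation falls short of a criterion for consistency.

A minimax theory has since begun to form. \citet{kandiros2024,kandiros2026} bound the best risk over all designs in terms of a conflict graph. \citet{cortez2023} treat the Bernoulli design when interactions have low order. \citet{karwa2026b} show that unbiased estimation under designs that ignore the graph can require a sample size exponential in the degree. The closest work is \citet{karwa2026a}. For any fixed design, they bound the minimax risk from below by the probability that a set of potential outcomes is missed entirely, and the variance of unbiased estimators by the odds of that event. They give conditions under which the Horvitz--Thompson estimator is rate optimal, and an example in which it is not. Outside causal inference, \citet{chen2020} compute a nearly optimal weighted estimator for any sampling design, and ask which interpretable properties of a design make its error vanish.

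What is missing is a converse to these lower bounds. If no large set of units is likely to be missed, must a good estimator exist? Variance calculations for the usual estimators cannot settle this, because those estimators can fail when a good one exists (Example~\ref{ex:communities}).

\subsection{Contributions}

We prove such a converse for the Bernoulli design with bounded outcomes, up to an arbitrarily small perturbation of the design. There are three main results.

First, for every exposure mapping and every average contrast of two exposures, we place the minimax error between two versions of one combinatorial quantity, the deficiency (Theorem~\ref{th:main}). The two bounds have the same leading constant. The remainder is a power of $\alpha$, the largest share of the population that one unit can affect. The estimator comes from a coupling theorem for product measures (Theorem~\ref{th:coupling}), which is the main new step.

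Second, a related quantity determines the smallest worst-case variance of an unbiased estimator, up to a constant factor and an additive remainder (Theorem~\ref{th:unbiased}).

Third, we specialize to the total effect, with outcomes that depend arbitrarily on the reference group (Theorem~\ref{th:threshold}). Here $\alpha\to0$ is necessary for consistency. On every sequence of networks with $\alpha\to0$ we obtain a sharp threshold for consistency, a sharp threshold for unbiased estimation, and, along subsequences, the exact limiting risk outside a countable set of treatment probabilities. The behavior exactly at a threshold is not determined.

For the total effect, the deficiency can be approximated by simulation and one maximum flow. A practitioner can therefore evaluate the criterion before any outcome is collected.

\section{Arbitrary estimators and unbiased estimators}

\subsection{Setup}

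There are $N$ units. Under the Bernoulli design, the coordinates of $\Z\in\{A,B\}^N$ are independent and $\Prob(Z_j=A)=q$, where $q\in(0,1)$ is fixed. Throughout, $C<\infty$ and $c\in(0,1]$ denote constants that depend only on $q$ and may change from line to line. Logarithms are natural unless marked otherwise.

\begin{assumption}[bounded outcomes]\label{as:bounded}
$0\le Y_i(\Z)\le M$ for all $i$ and $\Z$.
\end{assumption}

\begin{assumption}[known interference structure]\label{as:structure}
Each unit $i$ has a known reference group $G_i\subset\{1,\dots,N\}$ and a known exposure $e_i(\Z)$ that depends only on $\Z_{G_i}$. The outcome depends only on the exposure: $Y_i(\Z)=Y_i(e_i(\Z))$.
\end{assumption}

Fix two distinct attainable exposures $e_i^1$ and $e_i^0$ for each unit. The estimand is
\[
\theta=\frac1N\sum_{i=1}^N\big\{Y_i(e_i^1)-Y_i(e_i^0)\big\}.
\]
This covers total, direct and spillover effects. An estimator is any function of $\Z$ and the observed outcomes. We study
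\[
\Risk=\inf_{\hat\theta}\,\sup_Y\,\E(\hat\theta-\theta)^2,
\qquad
\Vmin=\inf_{\hat\theta\text{ unbiased}}\,\sup_Y\,\Var(\hat\theta).
\]
The suprema range over all potential outcomes satisfying the two assumptions, and unbiasedness must hold for all of them. A consistent estimator exists when $\Risk\to0$. Since $|\theta|\le M$, this is the same as asking that $\hat\theta-\theta\to0$ in probability for every sequence of potential outcomes.

The reach of the most influential unit is
\[
\alpha=\max_j\frac{|\{i:j\in G_i\}|}{N}.
\]
The remaining definitions apply to each arm $a\in\{1,0\}$ separately, and we drop the superscript when only one arm is involved. The \emph{informative set} of unit $i$ is $\calZ_i^a=\{\Z:e_i(\Z)=e_i^a\}$. For a set $U$ of units, let
\[
\nu(U)=|U|/N,\qquad F(U)=\Prob\Big(\Z\in\bigcup_{i\in U}\calZ_i\Big).
\]
Thus $F(U)$ is the chance that the experiment says anything about the target outcomes in $U$.

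\begin{definition}[deficiency]
The deficiency of an arm is $\Delta=\max_U\{\nu(U)-F(U)\}$.
\end{definition}

The empty set is allowed, so $0\le\Delta\le1$. The name comes from the defect form of Hall's marriage theorem \citep{ore1955}, applied to the bipartite graph that joins each unit to its informative assignments.

\begin{example}
Take the arm in which everyone receives $A$. With no interference, $\Delta=(1-q)^N$. With arbitrary interference, $\Delta=1-q^N$.
\end{example}

We need two perturbed versions of $\Delta$. Erase each coordinate of $\Z$ independently with probability $\delta$, and call the result $\X\in\{A,B,*\}^N$. A \emph{completion} of $\X$ is an assignment that agrees with it on the coordinates that were not erased. Say that $\X$ \emph{settles} $i$ if all its completions lie in $\calZ_i$, and that it \emph{allows} $i$ if at least one does. Put
\begin{align*}
\Flo_\delta(U)&=\Prob(\X\text{ settles some }i\in U),&\Dup_\delta&=\max_U\{\nu(U)-\Flo_\delta(U)\},\\
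\Fup_\delta(U)&=\Prob(\X\text{ allows some }i\in U),&\Dlo_\delta&=\max_U\{\nu(U)-\Fup_\delta(U)\}.
\end{align*}
Then $\Dlo_\delta\le\Delta\le\Dup_\delta$. For the total effect, erasure amounts to moving the treatment probability by at most $\delta$ (Section~\ref{sec:total}).

\subsection{The minimax risk}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:structure} and the Bernoulli design, for all $N$ and all $0<\delta\le1/2$,
\[
\frac{\Dlo^1_\delta+\Dlo^0_\delta}{2}-C\alpha^{c\delta}
\;\le\;\frac{\sqrt{\Risk}}{M}\;\le\;
\frac{\Dup^1_\delta+\Dup^0_\delta}{2}+C\alpha^{c\delta}.
\]
The upper bound is achieved by estimating each arm with a convex combination of $M/2$ and the outcomes of the units that received the target exposure. The weights do not depend on the outcomes.
\end{theorem}

The leading term has a simple meaning. If a share $\Delta$ of an arm were missing and the rest were known exactly, the best worst-case error for its mean would be $M\Delta/2$, as in the bounds of \citet{manski1990}. When $\alpha$ is small and the two perturbed deficiencies are close, an A/B test behaves in just this way. This is so even if only a vanishing share of the units receive the target exposure.

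\begin{remark}\label{rem:sharp}
The form of the remainder cannot be improved. For every $\delta\in(0,1/2]$ there are networks with $\alpha\to0$ on which the upper bound, at $q=1/2$, would be false with remainder $C\alpha^{3\delta}$ for any fixed $C$. See Appendix~\ref{app:examples}.
\end{remark}

\subsection{Construction of the estimator}

Consider one arm. We first build a rule that looks at $\X$ and selects one settled unit $I$, or abstains. The rule abstains with probability about $\Dup_\delta$, and selects no unit with probability above $1/N$. The outcome of unit $I$ then has the right bias, but it is a single observation.

To reduce the variance, we average over all the selections that could have led to the observed assignment. This helps only if the assignment says little about $I$, and the original $\Z$ may say a great deal. But we are free to choose how the erased coordinates are filled in, since every completion is informative for $I$. The next theorem shows that this freedom is enough.

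\begin{theorem}\label{th:coupling}
Let $\X$ be a Bernoulli assignment with erasure rate $\delta\in(0,1/2]$, and let $\alpha\in(0,1]$. Let $I$ be any random variable with finitely many values such that
\begin{equation}\label{eq:influence}
\E\,\dtv\big(\operatorname{law}(X_j\mid I,\X_{-j}),\ \operatorname{law}(X_j)\big)\le2\alpha\qquad\text{for every }j.
\end{equation}
There is a random completion $\Z$ of $\X$, conditionally independent of $I$ given $\X$, that has exactly the Bernoulli law and satisfies
\[
\Var\big(\E[y(I)\mid\Z]\big)\le C\alpha^{c\delta}\,\Var\big(y(I)\big)\qquad\text{for every real function }y.
\]
\end{theorem}

One completion serves all $y$, and the bound depends neither on $N$ nor on the number of values of $I$. The weight of unit $i$ in our estimator is $\lambda_i(\mathbf z)=\Prob(I=i\mid\Z=\mathbf z)$. The coupling is used only to define these weights. The experiment itself is an ordinary A/B test.

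\subsection{Unbiased estimators}

An unbiased estimator cannot give up on a small set of units that is rarely observed. It must give them a large weight when they appear. The cost for one arm is measured by
\[
\Gamma=\sum_{k\ge0}2^k\Delta_{[k]},\qquad \Delta_{[k]}=\max_U\{\nu(U)-2^kF(U)\}.
\]
The sum has finitely many nonzero terms, and the first is $\Delta$.

\begin{theorem}\label{th:unbiased}
Under the conditions of Theorem~\ref{th:main},
\[
\frac{\Gamma^1+\Gamma^0}{72}\;\le\;\frac{\Vmin}{M^2}\;\le\;C\big(\Gamma^1+\Gamma^0+\Dup^1_\delta+\Dup^0_\delta+\alpha^{c\delta}\big).
\]
\end{theorem}

The lower bound follows from the packing bound of \citet{karwa2026a} with a suitable choice of sets. The upper bound shows that their bound has the right order, up to the last three terms.

\section{Thresholds for the total effect}\label{sec:total}

In this section $e_i(\Z)=\Z_{G_i}$, so outcomes depend arbitrarily on the reference group. This includes $k$-local interference on any graph. Except in Proposition~\ref{prop:count}, the estimand is the total effect $\theta=\overline Y(\A)-\overline Y(\B)$, where $\A$ and $\B$ assign everyone to $A$ and to $B$.

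Write $F_r$, $\Delta(r)$ and $\Gamma(r)$ for the quantities of the $A$ arm when the treatment probability is $r$. Then $F_r(U)$ is the probability that some $i\in U$ has its entire reference group treated. Both $\Delta(r)$ and $\Gamma(r)$ are nonincreasing in $r$. A unit is settled when its group contains only $A$'s, and allowed when its group contains no $B$. Hence, for $0<\delta<q_{\min}:=\min(q,1-q)$,
\begin{equation}\label{eq:shift}
\Delta(q+\delta)\le\Dlo^1_\delta\le\Dup^1_\delta\le\Delta(q-\delta).
\end{equation}
The same holds for the $B$ arm with $1-q$ in place of $q$. For a sequence of networks, define
\[
q_c=\inf\{r:\Delta_N(r)\to0\},\qquad q_u=\inf\{r:\Gamma_N(r)\to0\},
\]
where $r$ ranges over $(0,1)$ and $\inf\emptyset=1$. Since $\Delta\le\Gamma$, we have $q_c\le q_u$.

\begin{theorem}\label{th:threshold}
Consider the total effect on any sequence of networks, under the Bernoulli design with $q$ and $M$ fixed.
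\begin{enumerate}
\item[(a)] Suppose that $\alpha\to0$, that $\Delta_N\to\Delta_\infty$ pointwise, and that $\Delta_\infty$ is continuous at $q$ and $1-q$. Then
\[
\Risk\longrightarrow\frac{M^2}{4}\big\{\Delta_\infty(q)+\Delta_\infty(1-q)\big\}^2.
\]
\item[(b)] A consistent estimator exists if $\alpha\to0$ and $q_{\min}>q_c$. None exists if $\alpha\not\to0$ or if $q_{\min}<q_c$.
\item[(c)] Suppose that $\alpha\to0$. If $q_{\min}>q_u$, then $\Vmin\to0$. If $q_{\min}<q_u$, then $\limsup\Vmin=\infty$.
\end{enumerate}
Parts (a) and (b) also hold under complete randomization with treated share tending to $q$, and under the Bernoulli design conditioned on $\Z\notin\{\A,\B\}$.
\end{theorem}

By Helly's theorem, every sequence of networks has a subsequence along which the monotone functions $\Delta_N$ converge. If $\alpha\to0$, part (a) then applies to all but countably many $q$.

There is also a finite-sample statement that does not mention $\alpha$. Let
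\[
H(r)=\max_U\ \nu(U)^2\{1-F_r(U)\}.
\]
This is small exactly when no large set of units is likely to be missed.

\begin{corollary}\label{cor:missed}
For the total effect on any network, under the Bernoulli design, and for $0<\delta<q_{\min}$,
\[
\tfrac14H(q_{\min})\le\Risk/M^2\le C\,H(q_{\min}-\delta)^{c\delta}.
\]
\end{corollary}

The left side is the two-point bound of \citet{karwa2026a}. The right side says that, up to a small change in the treatment probability, it is the only obstacle to consistency.

\citet{basse2018} suggested that the number $E_i=2^{|G_i|}$ of effective treatments of a unit explains when estimation fails. When every unit affects few others, this is exactly right, and the number to compare it with is $N$.

\begin{proposition}\label{prop:count}
Let $q=1/2$ and $\alpha\le N^{-1+o(1)}$. Let $\varphi_N(x)$ be the share of units with $E_i>N^x$. Suppose that $\varphi_N\to\varphi$ pointwise near $x=1$ and that $\varphi$ is continuous at $1$. Then $\Risk\to M^2\varphi(1)^2$ for every choice of the effective treatments $e_i^1\neq e_i^0$.
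\end{proposition}

\begin{example}[Erd\H{o}s--R\'enyi graphs]\label{ex:er}
Take $1$-local interference, $q=1/2$, and edge probability $p=a\log N/N$ with $a>0$ fixed. In probability over the graph:
\begin{itemize}
\item if $a<1$, then $\Risk\to0$ and $\Vmin\to0$;
\item if $1<a<1/\log2$, then $\Risk\to0$ but $\Vmin\to\infty$;
\item if $a>1/\log 2$, then $\Risk\to M^2$, which is the risk of ignoring the data.
\end{itemize}
Both quantities increase when edges are added, so the first and last cases extend to all smaller and all larger $p$.
\end{example}

When neighborhoods overlap heavily, neither the counts $E_i$ nor the usual estimators are a safe guide.

\begin{example}[communities]\label{ex:communities}
Fix $s\in(0,1)$ and let $n\to\infty$. There are $K=\lfloor n^{1/5}\rfloor$ communities, each with $n$ core units that respond only to their own treatment. Every subset of $d=\lfloor sn\rfloor$ units of a core has $n$ followers. The reference group of a follower consists of itself and that subset. Then $\alpha\to0$ and $q_c=q_u=s$. Let $q=1/2$.
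\begin{itemize}
\item If $s<1/2$, some unbiased estimator has vanishing variance. Yet the Horvitz--Thompson estimator tends to zero in probability whatever the outcomes, and the H\'ajek estimator is inconsistent.
\item If $s=0.6$, then $\Risk\to M^2$, although eventually $E_i\le N^{2/3}$ for every unit.
\end{itemize}
\end{example}

\section{Discussion}

\subsection{What remains estimable}

The proof of Theorem~\ref{th:main} divides each arm into two parts. Lemma~\ref{lem:blind} gives a set $U$ with $\nu(U)\ge\Dlo_\delta-C\alpha^{c\delta}$ and $F(U)\le C\alpha^{c\delta}$. For small $\alpha$, the experiment is unlikely to reveal even one target outcome in $U$. Our weights satisfy $\E\lambda_i\le1/N$, $\sum_i\E\lambda_i\ge1-\Dup_\delta-\alpha$ and $\sum_{i\in U}\E\lambda_i\le F(U)$. With Theorem~\ref{th:coupling}, this shows that $\sum_{i\notin U}\lambda_i(\Z)Y_i(\Z)$ estimates $N^{-1}\sum_{i\notin U}Y_i(e_i^a)$ with root mean squared error at most
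\[
M(\Dup_\delta-\Dlo_\delta)+CM\alpha^{c\delta}.
\]
So when the two sides of Theorem~\ref{th:main} meet, the contribution of all units outside $U$ can still be estimated consistently.

\subsection{Computation}

For the total effect, simulate $m$ assignments and replace $F_r$ by the empirical frequency. By Hoeffding's inequality and a union bound over $U$, the empirical deficiency is within $\varepsilon$ of $\Delta(r)$ with probability at least $1-2^{N+1}e^{-2m\varepsilon^2}$. It equals one minus the maximum flow from units of capacity $1/N$ to their informative simulated assignments, of capacity $1/m$.

We make no claim about the cost of computing the weights $\lambda_i$. However, our estimator of each arm is linear in the centered outcomes. \citet[Theorem~1]{chen2020} give a randomized polynomial-time method whose worst-case mean squared error is within a factor $\pi/2$, plus any prescribed $\varepsilon$, of that of the best such estimator. Theorem~\ref{th:main} therefore supplies a guarantee for their method.

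\subsection{Limits of the results}

The remainder in Theorem~\ref{th:main} is additive, so we do not obtain the exact rate at which a vanishing risk vanishes. For a general exposure mapping, $\Dlo_\delta$ and $\Dup_\delta$ can be far apart. This happens, for instance, when the exposure is the parity of the number of treated units in a large group. The interference structure is assumed to be known and correct throughout.

\appendix
\section{Technical appendix}

Write $\sigma^2=q(1-q)$, so that $\sigma^2\le\min(q,1-q)$. Let $\mu_t$ be the law on $\{A,B,*\}$ with masses $(1-t)q$, $(1-t)(1-q)$ and $t$. The coordinates of $\X$ have law $\mu_\delta$, and those of $\Z$ have law $\mu_0$. Put $\zeta(A)=1-q$, $\zeta(B)=-q$ and $\zeta(*)=0$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for a Euclidean norm.

\subsection{Hiding linear statistics}

The first lemma hides a family of linear statistics by filling in the erased coordinates with a small random bias, and then compensating for that bias. Its proof uses the integration by parts behind the van Trees inequality \citep{gill1995}. The idea of a perturbation that is large in prescribed directions but small in every coordinate comes from discrepancy theory, where Fisher information has also been used \citep{smirnov2026}.

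\begin{lemma}\label{lem:mask}
Let $0<t\le1/4$ and $0<\beta\le1$. Let $\W=(W_j)$ have finitely many independent coordinates of law $\mu_t$. Let $u_j$ be vectors in a Euclidean space with $|u_j|^2\le\beta$ and $\sum_j\langle u_j,y\rangle^2\le|y|^2$ for all $y$. There is a random completion $\Z$ of $\W$, with independent coordinates of law $\mu_0$, such that for all vectors $y$ and $b=(b_j)$,
\begin{align}
\Big\|\E\Big[\sum_j\langle u_j,y\rangle\zeta(W_j)\Bigm|\Z\Big]\Big\|^2&\le C\sqrt\beta\,t^{-2}|y|^2,\label{eq:maskA}\\
\Big\|\E\Big[\sum_jb_j\big(\ind\{W_j=*\}-t\big)\Bigm|\Z\Big]\Big\|^2&\le C\sqrt\beta\,t^{2}|b|^2.\label{eq:maskB}
\end{align}
\end{lemma}

\begin{proof}
\emph{A prior with small Fisher information.} Let $\psi(x)=1-(2|x|-1)_+^3$ and $w=(\psi_+)^3$. The function $w$ is even, log-concave and $C^2$. It equals $1$ on $[-1/2,1/2]$, and it vanishes with its first two derivatives outside $(-1,1)$. On $(-1,1)$ put $v=-\log w$. There $|\psi'|\le6$ and $|\psi''|\le24$, so
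\[
0\le wv''=3(\psi\psi'^2-\psi^2\psi'')\le180\cdot\ind\{|x|>1/2\}.
\]
Set $\tau=t\sigma^2/2$ and $\Lambda^2=\tau^2/(8\sqrt\beta)$. Let $g$ have density
\[
\pi(g)\propto e^{-|g|^2/(2\Lambda^2)}\prod_jw(\xi_j/\tau),\qquad \xi_j=\langle u_j,g\rangle .
\]
Then $|\xi_j|<\tau$ almost surely. Let $\pi_{-j}$ be the density obtained by omitting the $j$th factor. Multiplying a Gaussian density by a log-concave function does not increase the variance of any linear form \citep[Theorem~5.1]{brascamp1976}. Both $\pi$ and $\pi_{-j}$ are even, so under either one
\begin{equation}\label{eq:xi}
\E\xi_j=0,\qquad\E\xi_j^2\le\Lambda^2\beta=\tau^2\sqrt\beta/8.
\end{equation}
By Chebyshev's inequality, $\pi_{-j}(|\xi_j|>\tau/2)\le\sqrt\beta/2\le1/2$. Hence
\[
\E_\pi v''(\xi_j/\tau)=\frac{\E_{\pi_{-j}}(wv'')(\xi_j/\tau)}{\E_{\pi_{-j}}w(\xi_j/\tau)}\le180\sqrt\beta,
\]
where $wv''$ is read as zero outside $(-1,1)$. Let $\partial_y$ be the derivative in $g$ in the direction $y$. The density $\pi$ and its first two derivatives have Gaussian decay and vanish wherever $\pi$ does. So $\int\partial_y^2\pi=0$, which gives
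\begin{equation}\label{eq:fisher}
\E(\partial_y\log\pi)^2=-\E\,\partial_y^2\log\pi
=\frac{|y|^2}{\Lambda^2}+\sum_j\frac{\langle u_j,y\rangle^2}{\tau^2}\E v''(\xi_j/\tau)
\le\frac{188\sqrt\beta}{\tau^2}|y|^2.
\end{equation}

\emph{The completion.} Draw $g\sim\pi$ independently of $\W$. Form $\V$ from $\W$ by treating the stars independently. A star at $j$ stays a star with probability $1/2$, becomes $A$ with probability $q/2+\xi_j/t$, and otherwise becomes $B$. Put $\omega=1-t/2$. Given $g$, the $V_j$ are independent, and they equal $A$, $B$, $*$ with probabilities
\[
\omega q+\xi_j,\qquad\omega(1-q)-\xi_j,\qquad t/2.
\]
Next draw $\tilde g$ from the conditional law of $g$ given $\V$, using fresh randomness, and put $\tilde\xi_j=\langle u_j,\tilde g\rangle$. Form $\Z$ by turning each star of $\V$ independently into $A$ with probability $q-2\tilde\xi_j/t$, and into $B$ otherwise. All these probabilities are valid by the choice of $\tau$.

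The pair $(\V,\tilde g)$ has the same law as $(\V,g)$. Given $\tilde g$, the $Z_j$ are therefore independent, and each equals $A$ with probability $\omega q+\tilde\xi_j+(t/2)(q-2\tilde\xi_j/t)=q$. So $\Z$ has the required law and is independent of $\tilde g$. Also, $\Z$ is conditionally independent of $(\W,g)$ given $\V$.

\emph{Proof of \eqref{eq:maskA}.} Let $p(\V\mid g)$ be the likelihood. Its logarithmic derivative in $\xi_j$ is
\[
S_j=\frac{\ind\{V_j=A\}}{\omega q+\xi_j}-\frac{\ind\{V_j=B\}}{\omega(1-q)-\xi_j}.
\]
By Bayes' rule,
\begin{equation}\label{eq:bayes}
\begin{aligned}
\Prob(W_j=A\mid\V,g)&=\frac{(1-t)q\,\ind\{V_j=A\}}{\omega q+\xi_j},\\
\Prob(W_j=B\mid\V,g)&=\frac{(1-t)(1-q)\ind\{V_j=B\}}{\omega(1-q)-\xi_j}.
\end{aligned}
\end{equation}
Thus $\E[\zeta(W_j)\mid\V,g]=(1-t)\sigma^2S_j$. For $\ell=\sum_j\langle u_j,y\rangle\zeta(W_j)$ we obtain
\[
\E[\ell\mid\V]=(1-t)\sigma^2\,\E[\partial_y\log p(\V\mid g)\mid\V]=-(1-t)\sigma^2\,\E[\partial_y\log\pi(g)\mid\V].
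\]
The last step holds because $\int\partial_y\{p(\V\mid g)\pi(g)\}\,dg=0$. Since $\|\E[\ell\mid\Z]\|\le\|\E[\ell\mid\V]\|$, the claim follows from \eqref{eq:fisher}.

\emph{Proof of \eqref{eq:maskB}.} Adding the two lines of \eqref{eq:bayes} gives
\[
\E[\ind\{W_j=*\}-t\mid\V,g]=\frac{1-t}{\omega}\Big\{\big(\ind\{V_j=*\}-t/2\big)+\xi_jS_j\Big\}.
\]
The probability that $V_j=*$ given $(\Z,\tilde g)$ is $t/2-\tilde\xi_j/q$ if $Z_j=A$, and $t/2+\tilde\xi_j/(1-q)$ if $Z_j=B$. As $\tilde g$ is centered and independent of $\Z$, the first term in braces has conditional mean zero given $\Z$. Given $g$, the $S_j$ are independent, centered and bounded by $C$. So $\|\sum_jb_j\xi_jS_j\|^2\le C\sum_jb_j^2\,\E\xi_j^2$, and \eqref{eq:xi} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:coupling}}

We first add noise to remove terms of high degree. We then reveal the coordinates in random blocks, so that what remains is nearly linear in each block, and apply Lemma~\ref{lem:mask} block by block. The combination of noise and hypercontractivity follows \citet{kkl1988} and \citet{bks1999}.

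We may assume $\delta\log(1/\alpha)\ge1$, since otherwise the claim holds with $C=e$ when the stars are filled in independently. Let $y=y(I)$ have mean $0$ and variance $1$. No step of the construction will depend on $y$.

\paragraph{Step 1: noise.} Form $\W$ from $\X$ by keeping each star with probability $1/2$ and otherwise replacing it by a fresh draw from $\mu_0$. The $W_j$ are independent with law $\mu_t$, where $t=\delta/2$. The functions
\[
\chi_0=1,\qquad\chi_1=\frac{\zeta}{\sigma\sqrt{1-t}},\qquad\chi_2=\frac{\ind\{\cdot=*\}-t}{\sqrt{t(1-t)}}
\]
form an orthonormal basis of $L^2(\mu_t)$. Let $\chi'_a$ be the same basis with $\delta$ in place of $t$. Then $\E[\chi_a(W_j)\mid X_j]=\rho_a\chi'_a(X_j)$, where
\[
\rho_1^2=\frac{1-\delta}{1-t}\le e^{-\delta/2},\qquad\rho_2^2=\frac{1-\delta}{2(1-t)}\le e^{-1/2}.
\]
For $s\in\{0,1,2\}^N$, put $\chi_s(\W)=\prod_j\chi_{s_j}(W_j)$. If $s$ has $n_1$ ones and $n_2$ twos, define $\deg s=n_1+n_2/\delta$. Expand
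\[
h=\E[y\mid\W]=\sum_{s\ne0}\hat h(s)\chi_s(\W).
\]
We have $\hat h(s)=\rho_1^{n_1}\rho_2^{n_2}\,\E[y\chi'_s(\X)]$. By Bessel's inequality, for every $D>0$,
\begin{equation}\label{eq:tail}
\sum_s\hat h(s)^2\le1,\qquad\sum_{\deg s>D}\hat h(s)^2\le e^{-\delta D/2}.
\end{equation}

We also need a fourth-moment bound. With $K=12/\sigma^2$, every $f$ in the span of $\{\chi_s:\deg s\le D\}$ satisfies
\begin{equation}\label{eq:hyper}
(\E f^4)^{1/2}\le K^D\,\E f^2.
\end{equation}
To see this, let $T$ fix constants and multiply $\chi_a$ by $\gamma_a=1/(3\max|\chi_a|)$ for $a=1,2$. Then $T(x_0+x_1\chi_1+x_2\chi_2)=x_0+\eta$, where $\E\eta=0$ and $\eta^2\le(x_1^2+x_2^2)/4$. Hence
\[
\E(x_0+\eta)^4\le x_0^4+8x_0^2\,\E\eta^2+3\,\E\eta^4\le(x_0^2+x_1^2+x_2^2)^2.
\]
So $T$ is a contraction from $L^2$ to $L^4$. By Minkowski's inequality the same is true of its tensor powers \citep{bonami1970}. Since $\gamma_1^{-2}\le K$ and $\gamma_2^{-2}\le18/\delta\le K^{1/\delta}$, this proves \eqref{eq:hyper}.

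\paragraph{Step 2: blocks.} Put each coordinate independently and uniformly into one of $L$ ordered blocks $B_1,\dots,B_L$, independently of everything else. Until the last paragraph of the proof, all conditional expectations are also given this partition. Let $\calF_k$ be generated by the coordinates of $\W$ in the blocks before $B_k$. For $j\in B_k$ and $a=1,2$, let
\[
b_{ja}=\E[y\chi_a(W_j)\mid\calF_k]=\E[h\chi_a(W_j)\mid\calF_k].
\]
Then $b_{ja}\chi_a(W_j)$ is the sum of the terms $\hat h(s)\chi_s$ for which $s_j=a$ and all other nonzero entries of $s$ lie in earlier blocks. Each $s$ appears for at most one pair $(j,a)$. It does appear if its nonzero entries lie in distinct blocks, and when $\deg s\le D$ this fails with probability at most $D^2/L$. Averaging over the partition and using \eqref{eq:tail},
\begin{equation}\label{eq:linear}
\Big\|h-\sum_{j,a}b_{ja}\chi_a(W_j)\Big\|^2\le e^{-\delta D/2}+D^2/L.
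\end{equation}

\paragraph{Step 3: predictable coordinates.} For $j\in B_k$, let $m_j=\E[\chi_1(W_j)\mid I,\calF_k]$. This is a conditional expectation of $\rho_1\E[\chi_1'(X_j)\mid I,\X_{-j}]$. The function $\chi'_1$ is centered and bounded by $C$, so \eqref{eq:influence} gives $\E m_j^2\le C\alpha$. Put $\beta=\sqrt\alpha$. Call $j$ \emph{bad} if $\E[m_j^2\mid\calF_k]>\beta$, and \emph{good} otherwise. The event that $j$ is bad belongs to $\calF_k$ and, for every partition, has probability at most $C\sqrt\alpha$.

Split $b_{j1}=b_j^{\mathrm{lo}}+b_j^{\mathrm{hi}}$ according to whether the index $s$ of the term has degree at most $D$. By the Cauchy--Schwarz inequality and \eqref{eq:hyper},
\[
\E\big[\ind\{j\text{ bad}\}(b_j^{\mathrm{lo}})^2\big]\le C\alpha^{1/4}K^D\,\E(b_j^{\mathrm{lo}})^2.
\]
By \eqref{eq:tail}, $\sum_j\E(b_j^{\mathrm{lo}})^2\le1$ and $\sum_j\E(b_j^{\mathrm{hi}})^2\le e^{-\delta D/2}$. The variables $\ind\{j\text{ bad}\}b_{j1}\chi_1(W_j)$ are orthogonal: in a product of two of them, a factor $\chi_1(W_j)$ from the last block involved is independent of all other factors. Hence
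\begin{equation}\label{eq:bad}
\Big\|\sum_{j\text{ bad}}b_{j1}\chi_1(W_j)\Big\|^2\le2e^{-\delta D/2}+CK^D\alpha^{1/4}.
\end{equation}

\paragraph{Step 4: completion.} It remains to hide the sums
\[
\ell_k=\sum_{j\in B_k\text{ good}}b_{j1}\chi_1(W_j)+\sum_{j\in B_k}b_{j2}\chi_2(W_j),\qquad k=1,\dots,L.
\]
Condition on $\calF_k$, and regard functions of $I$ as vectors with inner product $\langle f,f'\rangle=\E[ff'\mid\calF_k]$. For $j\in B_k$, let $u_j=m_j$ if $j$ is good and $u_j=0$ otherwise. Then $|u_j|^2\le\beta$, and $b_{j1}=\langle u_j,y\rangle$ for good $j$. The variables $\chi_a(W_j)$ with $j\in B_k$ and $a=1,2$ are conditionally orthonormal. Bessel's inequality therefore gives $\sum_j\langle u_j,f\rangle^2\le|f|^2$ for every function $f$ of $I$, and also $\sum_jb_{j2}^2\le|y|^2$.

Complete $\W_{B_k}$ to $\Z_{B_k}$ by Lemma~\ref{lem:mask} with these vectors, using fresh randomness in each block. The rule depends on the earlier blocks of $\W$ and on the joint law of $(I,\W)$. It does not depend on the value of $I$.

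Let $\calG_k$ be generated by the coordinates of both $\W$ and $\Z$ in the blocks before $B_k$. The block $\W_{B_k}$ is independent of $\calG_k$. So, given $\calG_k$, the pair $(\W_{B_k},\Z_{B_k})$ is distributed as in the lemma. In particular, $\Z_{B_k}$ has the Bernoulli law and is independent of $\calG_k$. It follows that $\Z$ has the Bernoulli law, and that its blocks after $B_k$ are jointly independent of $\calG_{k+1}$. Since $\ell_k$ is $\calG_{k+1}$-measurable,
\begin{equation}\label{eq:block}
\|\E[\ell_k\mid\Z]\|^2\le\|\E[\ell_k\mid\calG_k,\Z]\|^2=\|\E[\ell_k\mid\calG_k,\Z_{B_k}]\|^2\le C\alpha^{1/4}\delta^{-2}.
\end{equation}
The last step uses \eqref{eq:maskA}, \eqref{eq:maskB}, and the fact that $|y|^2=\E[y^2\mid\calF_k]$ has mean one.

\paragraph{Conclusion.} Given $\W$ and the partition, $\Z$ is independent of $I$, so $\E[y\mid\Z]=\E[h\mid\Z]$. Dropping the partition from the conditioning can only reduce the norm. By \eqref{eq:linear}, \eqref{eq:bad} and \eqref{eq:block},
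\[
\|\E[y\mid\Z]\|\le C\Big(e^{-\delta D/4}+\frac{D}{\sqrt L}+K^{D/2}\alpha^{1/8}+\frac{L\alpha^{1/8}}{\delta}\Big).
\]
Take $D=\log(1/\alpha)/(8\log K)$ and $L=\lceil\alpha^{-1/16}\rceil$. The first term is $\alpha^{\delta/(32\log K)}$. Since $1/\delta\le\log(1/\alpha)$, the others are at most $C\alpha^{1/64}$. \qed

\subsection{Selecting a unit and finding an unobserved set}

Both lemmas here concern one arm. The first is a form of matrix scaling \citep{sinkhorn1964}.

\begin{lemma}\label{lem:select}
There is a random variable $I\in\{0,1,\dots,N\}$ satisfying \eqref{eq:influence}, such that $\X$ settles $I$ whenever $I\ne0$, and
\[
\Prob(I=i)\le1/N\quad(i\ge1),\qquad\Prob(I=0)\le\Dup_\delta+\alpha.
\]
\end{lemma}

\begin{proof}
Let $O_i$ be the indicator that $\X$ settles $i$. Put $O_0=1$, $x_0=0$ and $G_0=\emptyset$. Choose $\gamma>0$ with $(N+1)e^{-\gamma}\le\alpha$. Minimize
\[
\Psi(x)=\E\log\sum_{i=0}^Ne^{x_i}O_i-\frac1N\sum_{i=1}^Nx_i
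\]
subject to $x_i\le(N+1)\gamma$ for $i\ge1$. The minimum is attained because $\Psi(x)\ge-\sum_ix_i/N$. At a minimizer, let $\Prob(I=i\mid\X)$ be proportional to $e^{x_i}O_i$. Then $\partial_i\Psi=\Prob(I=i)-1/N$. So $\Prob(I=i)\le1/N$, with equality unless $x_i=(N+1)\gamma$.

One of the intervals $[(k-1)\gamma,k\gamma)$, $1\le k\le N+1$, contains none of $x_1,\dots,x_N$. For this $k$, let $U=\{i\ge1:x_i\ge k\gamma\}$. Whenever $\X$ settles a unit of $U$, we have $\Prob(I\notin U\mid\X)\le(N+1)e^{-\gamma}\le\alpha$. Every unit outside $U$ is selected with probability exactly $1/N$. Hence
\[
\Prob(I=0)=\nu(U)-\Prob(I\in U)\le\nu(U)-\Flo_\delta(U)+\alpha\le\Dup_\delta+\alpha.
\]

To verify \eqref{eq:influence}, fix $j$ and condition on $\X_{-j}$. Let $P^z$ be the law of $I$ when $X_j=z$, and let $\bar P=\sum_z\mu_\delta(z)P^z$. If $j\notin G_i$, then $O_i$ does not depend on $z$. So conditioning $P^z$ on $j\notin G_I$ gives a law $P^\circ$ that does not depend on $z$, and $\dtv(P^z,P^\circ)=P^z(j\in G_I)$. The conditional mean of the distance in \eqref{eq:influence} is the distance between the joint law of $(X_j,I)$ and the product of its marginals. This equals
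\[
\sum_z\mu_\delta(z)\,\dtv(P^z,\bar P)\le2\sum_z\mu_\delta(z)\,\dtv(P^z,P^\circ)=2\,\Prob(j\in G_I\mid\X_{-j}).
\]
Finally, $\Prob(j\in G_I)\le\alpha$ because no unit is selected with probability above $1/N$.
\end{proof}

The second lemma uses the sharp-threshold method of \citet{friedgut1996}. It relies on the influence inequality of \citet{bkkkl1992}, in the following form \citep{gjn2016}. Let $f$ be an indicator on a finite product probability space, with mean $\Phi\in(0,1)$. Let $J_j$ be the probability that $f$ is not constant in coordinate $j$ once the other coordinates are drawn. Then, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:bkkkl}
\sum_jJ_j\ge c_0\,\Phi(1-\Phi)\log\frac{1}{2\max_jJ_j}.
\end{equation}

\begin{lemma}\label{lem:blind}
For $0<\delta\le1/2$, there is a set $U$ with $\nu(U)\ge\Dlo_\delta-C\alpha^{c\delta}$ and $F(U)\le C\alpha^{c\delta}$.
\end{lemma}

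\begin{proof}
Put $c_1=c_0\sigma^2/4$. If $\alpha>1/16$ or $\Dlo_\delta\le\alpha^{c_1\delta/2}$, take $U=\emptyset$. Assume from now on that neither holds.

For a set $U$, let $f(\mathbf x)$ indicate that $\mathbf x$ allows some unit of $U$. Let $\Phi_t$ and $J_j(t)$ be its mean and its influences when the coordinates have law $\mu_t$. Then $\Phi_0=F(U)$ and $\Phi_\delta=\Fup_\delta(U)$. With the other coordinates fixed, the value of $f$ at $x_j=*$ is the larger of its values at $A$ and $B$. Differentiating the product measure therefore gives
\[
\frac{d\Phi_t}{dt}=\sum_j\E\big[f|_{x_j=*}-q\,f|_{x_j=A}-(1-q)f|_{x_j=B}\big]\ge\sigma^2\sum_jJ_j(t).
\]

Start at $t=\delta$ with a set $U$ that attains $\Dlo_\delta$, so that $1-\Phi_\delta\ge\Dlo_\delta$. Lower $t$ continuously to $0$. Whenever some $j$ has $J_j(t)\ge\sqrt\alpha$, pause and delete from $U$ every unit whose reference group contains $j$. The new indicator is at most the old one and does not depend on $x_j$. It thus vanishes on every line in direction $j$ along which the old one was not constant. So a deletion lowers $\Phi_t$ by at least $(1-t)\sigma^2J_j(t)\ge\sigma^2\sqrt\alpha/2$.

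The mean never increases during this process, so there are at most $2/(\sigma^2\sqrt\alpha)$ deletions. Each removes a share at most $\alpha$ of the units. The final set therefore has $\nu(U)\ge\Dlo_\delta-2\sqrt\alpha/\sigma^2$.

If the final set is empty, then $F(U)=0$. Otherwise the mean stays in $(0,1)$ throughout. Between deletions all influences are below $\sqrt\alpha$, and $1/(2\sqrt\alpha)\ge\alpha^{-1/4}$. By \eqref{eq:bkkkl}, the derivative of $\log\{\Phi_t/(1-\Phi_t)\}$ is then at least $c_1\log(1/\alpha)$. The initial odds are at most $1/\Dlo_\delta$. Hence $F(U)\le\alpha^{c_1\delta}/\Dlo_\delta\le\alpha^{c_1\delta/2}$.
\end{proof}

\subsection{Proofs of the remaining theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Fix an arm $a$. Take $I$ from Lemma~\ref{lem:select} and $\Z$ from Theorem~\ref{th:coupling}, and let $\lambda_i(\mathbf z)=\Prob(I=i\mid\Z=\mathbf z)$. If $I=i\ge1$, then $\X$ settles $i$ and so $\Z\in\calZ_i$. Thus $\lambda_i$ vanishes outside $\calZ_i$. Estimate the mean of the arm by
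\[
\hat\theta^a=\frac M2+\sum_{i=1}^N\lambda_i(\Z)\Big(Y_i(\Z)-\frac M2\Big).
\]
Put $y(i)=Y_i(e_i^a)-M/2$ and $y(0)=0$. Then $\hat\theta^a=M/2+\E[y(I)\mid\Z]$. The assignment in the coupling has the same law as the one in the experiment, so $\Var(\hat\theta^a)\le CM^2\alpha^{c\delta}$. The absolute bias is
\[
\Big|\sum_{i=1}^N\Big(\frac1N-\Prob(I=i)\Big)y(i)\Big|\le\frac M2\,\Prob(I=0)\le\frac M2(\Dup_\delta+\alpha).
\]
Apply the triangle inequality in $L^2$ to $\hat\theta^1-\hat\theta^0$.

\emph{Lower bound.} For any sets $U^1$ and $U^0$, consider the two tables of potential outcomes
\[
Y_i^\pm(\Z)=\frac M2\pm\frac M2\Big(\ind\{i\in U^1,\ \Z\in\calZ_i^1\}-\ind\{i\in U^0,\ \Z\in\calZ_i^0\}\Big).
\]
Both satisfy the assumptions, and their estimands are $\pm\vartheta$ with $\vartheta=(M/2)\{\nu(U^1)+\nu(U^0)\}$. They produce the same data with probability at least $1-F^1(U^1)-F^0(U^0)$. On that event, the two squared errors of any estimator average to at least $\vartheta^2$. Hence, under any design,
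\begin{equation}\label{eq:twopoint}
\Risk\ge\frac{M^2}4\{\nu(U^1)+\nu(U^0)\}^2\{1-F^1(U^1)-F^0(U^0)\}.
\end{equation}
Now take the sets given by Lemma~\ref{lem:blind} for the two arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbiased}]
\emph{Upper bound.} Fix an arm. We add weights that supply the missing masses $r_i^{(0)}=1/N-\Prob(I=i)$, whose sum is at most $\Dup_\delta+\alpha$. At stage $k\ge0$, consider the following flow network. The source is joined to unit $i$ with capacity $r_i^{(k)}\le1/N$. Unit $i$ is joined to each $\mathbf z\in\calZ_i$ with infinite capacity. Each $\mathbf z$ is joined to the sink with capacity $2^k\Prob(\Z=\mathbf z)$. By the max-flow min-cut theorem, a maximum flow leaves unused source capacities $r_i^{(k+1)}$ with
\[
\sum_ir_i^{(k+1)}=\max_U\Big\{\sum_{i\in U}r_i^{(k)}-2^kF(U)\Big\}\le\Delta_{[k]}.
\]
This is zero after finitely many stages. Let $\kappa_i^{(k)}(\mathbf z)$ be the flow from $i$ to $\mathbf z$ divided by $\Prob(\Z=\mathbf z)$, and let $\kappa_i=\sum_k\kappa_i^{(k)}$. Then $\kappa_i$ vanishes outside $\calZ_i$, and $\E\kappa_i(\Z)=r_i^{(0)}$. Therefore
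\[
\hat\theta^a+\sum_i\kappa_i(\Z)\{Y_i(\Z)-M/2\}
\]
is unbiased for the mean of the arm. The total weight $T_k=\sum_i\kappa_i^{(k)}(\Z)$ of stage $k$ satisfies $0\le T_k\le2^k$ and $\E T_k\le\sum_ir_i^{(k)}$. So
\[
\E\Big(\sum_kT_k\Big)^2\le2\sum_k\E\Big[T_k\sum_{l\le k}T_l\Big]\le4\sum_k2^k\,\E T_k\le4(\Dup_\delta+\alpha)+8\Gamma.
\]
The added term has second moment at most $M^2/4$ times this. Combining with the bound on $\Var(\hat\theta^a)$, for both arms, gives the claim.

\emph{Lower bound.} For either arm and any disjoint nonempty sets $U_k$,
\begin{equation}\label{eq:packing}
\Vmin\ge\frac{M^2}4\sum_k\nu(U_k)^2\,\frac{1-F(U_k)}{F(U_k)}.
\end{equation}
This is due to \citet[Theorem~4.1.2]{karwa2026a}, and we include the short argument for arm $1$. Give the target outcomes in $U_k$ the value $M(1+\epsilon_k)/2$, with independent uniform signs $\epsilon_k$, and give all other outcomes the value $M/2$. For an unbiased $\hat\theta$, the coefficient $\phi_k(\Z)=\E_\epsilon[\epsilon_k\hat\theta]$ has mean $M\nu(U_k)/2$. It vanishes outside an event of probability $F(U_k)$. By the Cauchy--Schwarz inequality, its variance is at least the $k$th term of \eqref{eq:packing}. By Bessel's inequality in $\epsilon$, the sum of these variances is at most $\E_\epsilon\Var(\hat\theta)$.

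If $\Delta>0$ and $U$ attains it, then $\nu^2(1-F)/F\ge\nu(1-F)\ge\nu-F=\Delta$ at $U$. So $4\Vmin/M^2\ge\Delta$.

For $k\ge1$, let $S_k$ attain $\Delta_{[k]}$. Then $F(S_k)\le2^{-k}\nu(S_k)\le1/2$, and $S_k$ is empty for large $k$. The sets $U_k=S_k\setminus\bigcup_{l>k}S_l$ are disjoint, and $S_k\subset\bigcup_{l\ge k}U_l$. The inclusion gives $\sum_k2^k\nu(S_k)\le2\sum_k2^k\nu(U_k)$. Omitting empty sets, \eqref{eq:packing} and the Cauchy--Schwarz inequality yield
\[
\frac{4\Vmin}{M^2}\ge\frac12\sum_{k\ge1}\frac{2^k\nu(U_k)^2}{\nu(S_k)}\ge\frac18\sum_{k\ge1}2^k\nu(S_k)\ge\frac{\Gamma-\Delta}8.
\]
Together the two bounds give $\Gamma\le36\Vmin/M^2$ for each arm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(a) Insert \eqref{eq:shift} in Theorem~\ref{th:main}. Let $N\to\infty$ and then $\delta\to0$.

(b) By symmetry we may take $q=q_{\min}$. If $q>q_c$, then $\Delta_N(q-\delta)\to0$ for small $\delta$. With $\alpha\to0$, Theorem~\ref{th:main} gives $\Risk\to0$. If $q<q_c$, then $\Delta_N(q+\delta)\not\to0$ for small $\delta$. With $\alpha\to0$, Theorem~\ref{th:main} gives $\Risk\not\to0$.

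Finally, let $j$ attain $\alpha$ and let $U=\{i:j\in G_i\}$. Under any design, one value of $Z_j$ has probability at least $1/2$. That value rules out the opposite arm for every unit of $U$. So \eqref{eq:twopoint} gives $\Risk\ge M^2\alpha^2/8$.

(c) Again take $q=q_{\min}$. If $q>q_u$, then $\Delta_N(q-\delta)\le\Gamma_N(q-\delta)\to0$ for small $\delta$, and Theorem~\ref{th:unbiased} gives $\Vmin\to0$.

Now let $q<r<q_u$, and suppose that $\Vmin$ is bounded. We show that $\Gamma_N(r)\to0$, which contradicts $r<q_u$. First, $\Delta_N(r)\to0$. Otherwise Lemma~\ref{lem:blind} and \eqref{eq:shift} would give, along a subsequence, sets with $\nu(U)$ bounded below and $F_q(U)\to0$, and \eqref{eq:packing} would make $\Vmin$ unbounded. Since $\Delta_{[k]}\le\Delta$, each term of $\Gamma_N(r)$ tends to zero.

Next write $q=r^{1+\eta}$ with $\eta>0$. For an increasing event, $\log F_r/\log r$ is nonincreasing in $r$ \citep[Theorem~2.38]{grimmett1999}. Hence $F_q(U)\le F_r(U)^{1+\eta}$. A set $S$ attaining $\Delta_{[k]}(r)$ has $F_r(S)\le2^{-k}$. With $l=k+\lfloor k\eta\rfloor$ we get $2^lF_q(S)\le2^kF_r(S)$, and so
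\[
2^k\Delta_{[k]}(r)\le2^k\Delta_{[l]}(q)\le2^{-\lfloor k\eta\rfloor}\,\Gamma_N(q).
\]
By Theorem~\ref{th:unbiased}, $\Gamma_N(q)$ is bounded. Dominated convergence gives $\Gamma_N(r)\to0$.

\emph{Other designs.} The conditioned Bernoulli design is within $o(1)$ of the Bernoulli design in total variation. Estimators may be truncated to $[-M,M]$, so the two minimax risks differ by $o(1)$.

Under complete randomization, draw $m\sim\operatorname{Bin}(N,q-\delta)$ and choose $m$ of the treated units uniformly. This is possible with probability $1-o(1)$, and the chosen set is within $o(1)$ of a Bernoulli$(q-\delta)$ set in total variation. The estimator $\hat\theta^1$ for that probability takes values in $[0,M]$. It uses only units whose reference groups lie in the chosen set, and for these $Y_i(\A)$ is observed. When $\alpha\to0$, its root mean squared error is at most $M\Delta_N(q-2\delta)/2+o(1)$. Averaging over the auxiliary randomness does not increase this error.

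In the same way, the treated set lies inside a Bernoulli$(q+\delta)$ set with probability $1-o(1)$. Lemma~\ref{lem:blind}, applied at $q+\delta$, gives a set with $\nu(U)\ge\Delta_N(q+2\delta)-o(1)$ that is missed with probability $1-o(1)$. The $B$ arm is symmetric, and (a) and (b) follow as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:missed}]
The lower bound is \eqref{eq:twopoint} with one set empty. For the upper bound, let $r=q_{\min}-\delta\le1/2$. A set attaining $\Delta(r)$ has $\nu\ge\Delta(r)$ and $\nu(1-F_r)\ge\Delta(r)$, so $H(r)\ge\Delta(r)^2$. The set $\{i:j\in G_i\}$, with $j$ attaining $\alpha$, shows that $H(r)\ge\alpha^2/2$. Insert these two bounds and \eqref{eq:shift} in Theorem~\ref{th:main}.
\end{proof}

\subsection{Derivations for Proposition~\ref{prop:count} and the examples}\label{app:examples}

\paragraph{Remark~\ref{rem:sharp}.} Take the total effect on $K=\lceil d\{2/(1-\delta)\}^d\rceil$ disjoint cliques of size $d$, and let $d\to\infty$. Then $\alpha=1/K\le2^{-d}$. A set that meets $xK$ cliques has $\nu\le x$ and $\Flo_\delta\ge1-e^{-dx}$. By convexity in $x$, $\Dup_\delta\le e^{-d}$ for both arms. A union of $2^{d-1}$ cliques has $F\le1/2$, so \eqref{eq:twopoint} gives $\sqrt{\Risk}/M\ge c(1-\delta)^d/d$. Since $1-\delta\ge4^{-\delta}\ge1/2$, this is of larger order than both $e^{-d}$ and $8^{-\delta d}\ge\alpha^{3\delta}$.

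\paragraph{Proposition~\ref{prop:count}.} Unit $i$ is settled with probability $\{(1-\delta)/2\}^{|G_i|}$ and allowed with probability $\{(1+\delta)/2\}^{|G_i|}$. Fix a small $\varepsilon>0$. Choose $\delta$ so small that units with $E_i>N^{1+\varepsilon}$ are allowed with probability at most $N^{-1-\varepsilon/2}$, and units with $E_i\le N^{1-\varepsilon}$ are settled with probability at least $N^{-1+\varepsilon/2}$. A union bound over the first kind gives $\Dlo_\delta\ge\varphi_N(1+\varepsilon)-o(1)$.

Any set with $\nu(U)\ge\varphi_N(1-\varepsilon)+\varepsilon$ contains at least $\varepsilon N$ units of the second kind. The reference group of such a unit meets at most $\alpha N\log_2N$ reference groups. A greedy choice therefore gives at least $\varepsilon/(\alpha\log_2N)=N^{1-o(1)}$ of them with disjoint groups. These are settled independently, so $\Flo_\delta(U)\to1$ uniformly in $U$. Hence $\Dup_\delta\le\varphi_N(1-\varepsilon)+\varepsilon+o(1)$. Apply Theorem~\ref{th:main} and let $\varepsilon\to0$.

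\paragraph{Example~\ref{ex:er}.} With probability tending to one, the maximum degree is $O(\log N)$ and all but $o(N)$ degrees are $(a+o(1))\log N$. So $\alpha=N^{-1+o(1)}$, and almost all units have $E_i=N^{a\log2+o(1)}$. Proposition~\ref{prop:count} gives the limits of $\Risk$.

By the calculation of \citet{basse2018}, the worst-case variance of the Horvitz--Thompson estimator has expectation at most
\[
CM^2\big\{(1+p)^{N-1}/N+(1+3p)(1+p^2)^{N-2}-1\big\}.
\]
This tends to zero if $a<1$.

For $a>1$, adding edges only enlarges the class of potential outcomes, so we may assume $a\le2$. Let $k=\lfloor2a\log N\rfloor$. The expected number of vertices of degree $k$ is $N^{1-a(2\log2-1)+o(1)}$, which diverges. Conditioning on the edge between two vertices shows that both have degree $k$ with probability $(1+o(1))\Prob(\deg=k)^2$. So the count concentrates around its mean. Applying \eqref{eq:packing} to these vertices as singletons gives
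\[
\Vmin/M^2\ge N^{-2}\cdot N^{1-a(2\log2-1)+o(1)}\cdot N^{2a\log2}=N^{a-1+o(1)}.
\]

\paragraph{Example~\ref{ex:communities}.} Here $N=Kn\{1+\binom nd\}$ and $\alpha\le1/K$. The core units form a vanishing share of the population. If $r<s$, Hoeffding's inequality shows that with probability tending to one no core has $d$ treated units. So $\Delta_N(r)\to1$.

If $r>s$, choose uniformly a community, then $d$ of its treated core units, then a treated follower of that subset. This succeeds with probability $1-o(1)$, and by symmetry it selects every follower with the same probability. A set of followers therefore has $F_r\ge(1-o(1))\nu$. A set that contains a core unit has $F_r\ge r$. Together these give $\nu(U)\le(1+o(1))F_r(U)$ uniformly in $U$, so $\Gamma_N(r)\to0$. Hence $q_c=q_u=s$, and Theorem~\ref{th:threshold} gives the claims about $\Risk$ and $\Vmin$. For $s=0.6$ we have $E_i\le2^{0.6n+1}$, while $N\ge2^{0.97n}$ for large $n$.

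Now let $s<1/2$ and $q=1/2$. A community with $m\ge d$ treated core units gives its followers a total Horvitz--Thompson weight of at most
\[
\frac2K\,2^d\binom md\Big/\binom nd=\frac2K\prod_{l<d}\Big(1+\frac{2m-n-l}{n-l}\Big).
\]
If $m<d$, the weight is zero. With probability tending to one, every community has $m\le(1/2+s/16)n$. The product is then at most $\exp\{sd/4-d(d-1)/(2n)\}$, which tends to zero. The $B$ arm is symmetric, so the estimator tends to zero in probability.

The H\'ajek estimator weights the communities in proportion to $(1+o_{\Prob}(1))\binom md$. Each extra treated core unit multiplies $\binom md$ by at least $1+d/n$. Since $K^2=o(\sqrt n)$, the largest value of $m$ exceeds all the others by at least $\log^2n$ with probability tending to one. So almost all the weight falls on one community. The estimator is then inconsistent when $Y_i(\B)=0$ and $Y_i(\A)$ equals $M$ in half of the communities and $0$ in the rest.

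\end{document}
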